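\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}

\title{Convex Polynomials Without Small Semidefinite Lifts,\\
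Unless the Polynomial Hierarchy Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to optimize over a convex set is to lift it to a semidefinite
program. The homotopy method of Klingler and Netzer skips this step and works
directly with a defining polynomial. We study whether this is an essential
advantage, or whether good lifts have merely not been found yet.

We prove that there are constants $d$ and $\varepsilon>0$ with the following
property. Unless the polynomial hierarchy collapses, there are sets defined by a
single strongly concave polynomial of degree at most $d$ in $n$ variables that
have no semidefinite lifts of size polynomial in $n$. This holds even if the lift
may use arbitrary real coefficients and only has to approximate the set within a
factor $1+\varepsilon$. If unsatisfiability has no subexponential Merlin--Arthur
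proofs, then size $2^{n^{\gamma}}$ is needed for some $\gamma>0$ and infinitely
many $n$. The bounds extend to every modeling language in which each expression
denotes a tractable convex set. On the same sets, the homotopy method needs only
polynomially many Newton steps. Our constant $d$ is large, and the case of
quartics remains open.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Convex optimization problems are usually solved in two stages. One first rewrites
the feasible set as a projection of a slice of a standard cone, and then calls an
interior point solver for this cone \cite{Nem06,GBY06}. For the cone of positive
semidefinite matrices, such a representation is called a \emph{semidefinite
lift}. The approach is only efficient if the lift is small.

Klingler and Netzer \cite{KN24} proposed a method without the first stage. To
optimize over $\{\x\mid p(\x)\geqslant 0\}$ for a concave polynomial $p$, they
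deform the unit ball into this set and track the optimal point. They remark that
the available semidefinite lifts grow exponentially with the dimension in general,
and infer a large gap between the two approaches \cite[Section 4.3]{KN24}. This
leaves open whether better lifts could close the gap. The usual complexity
argument against small lifts does not help here, because optimizing over these
sets is easy.

In this paper, we show that the gap cannot be closed, unless the polynomial
hierarchy collapses. The proof rests on a difference between the two kinds of
description. A polynomial defines a tractable set only under the promise that it
is concave, whereas a linear matrix inequality needs no promise. We exploit this
as follows:
\begin{quote}
\emph{Build a polynomial that is concave if a given formula is unsatisfiable, in
such a way that a lift of its feasible set, tested at one random point and in one
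random direction, proves the unsatisfiability.}
\end{quote}
More precisely, we attach to a formula a family of points and a family of linear
inequalities, both easy to sample. If the formula is unsatisfiable, the feasible
set contains all of the points and satisfies all of the inequalities. If it is
satisfiable, the points and inequalities can be matched in pairs so that each
point violates its partner. Then no set passes both tests with high probability.

\paragraph{Related work}
Nemirovski \cite{Nem06} asked which convex sets have semidefinite lifts, and
Scheiderer \cite{Sch18} showed that not all convex semialgebraic sets do. For the
sets in this paper, existence was proved by Helton and Nie \cite{HN10}, and even
second-order cones suffice \cite{Sch25}. For sos-concave polynomials of fixed
degree there are lifts of polynomial size \cite{HN10,Las09}. Convex polynomials
can be approximately minimized over polyhedra in polynomial time \cite{SSW25},
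although recognizing them is NP-hard already in degree four \cite{AOPT13}. The
latter result does not by itself bound the size of lifts, since one does not know
how to verify that a given lift is correct.

The lower bounds for lifts of smooth sets in \cite{FS18,LS26} are at most
polynomial in $n$ when the degree is fixed. The superpolynomial bounds for
hyperbolicity cones in \cite{RRSW19,Oli20} concern growing degree and
representations without auxiliary variables. Strong unconditional bounds are known
for combinatorial polytopes \cite{LRS15,Rot17,KL26,BI26}, including the tractable
matching polytope. Karp and Papadimitriou \cite{KP82} derived complexity-theoretic
obstructions to descriptions of polytopes, for which optimization is NP-hard.

Our construction uses several ideas from complexity theory. The points form the
linear code that Arora, Babai, Stern and Sweedyk \cite{ABSS97} attach to a label
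cover instance, up to minor changes. We preprocess the instance by fortification
\cite{Mos14} and by Khot's smoothing \cite{Kho02}, and express its soundness
through Euclidean norms, in the spirit of \cite{DS14,GRSW16}. Hiding a witness
behind a random group element is familiar from zero-knowledge proofs \cite{GMW91}.

\paragraph{Main contributions}
To the best of our knowledge, we give the first superpolynomial lower bound,
conditional or not, for arbitrary semidefinite lifts of sets defined by a concave
polynomial of fixed degree (see Theorem~\ref{thm:main} for the main result). For
certain constants $d$ and $\varepsilon>0$, and for strongly concave polynomials of
degree at most $d$ with small integer coefficients, we prove the following:
\begin{enumerate}[label=(\roman*)]
\item In the worst case, lifts that approximate the feasible set within a factor
$1+\varepsilon$ have superpolynomial size, unless the polynomial hierarchy
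collapses. Under an exponential form of this assumption, their size exceeds
$2^{n^\gamma}$ for infinitely many $n$.
\item Under the same assumptions, the same bounds hold for every \emph{convex
format} (Definition~\ref{def:format}). So the obstruction is not specific to the
semidefinite cone.
\item The homotopy of \cite{KN24} can be tracked with polynomially many Newton
steps on all of these sets. This part is unconditional and elementary.
\end{enumerate}
The degree $d$ comes from the PCP theorem and is very large. We do not obtain an
unconditional lower bound.

\paragraph{Overview}
Section~\ref{sec:formats} introduces lifts and convex formats, and gives a
criterion that turns short descriptions into short proofs of unsatisfiability. In
Section~\ref{sec:construction} we construct polynomials that meet this criterion
and deduce the main result. Section~\ref{sec:homotopy} bounds the runtime of the
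homotopy method, and Section~\ref{sec:outlook} lists open questions.
Appendix~\ref{app:rounding} shows how to round lifts with real coefficients.

\section{Descriptions of Convex Sets}\label{sec:formats}

This section reduces the lower bound to the existence of a certain encoding of
formulas by polynomials. It has three parts:
\begin{itemize}
\item In Section~\ref{ssec:problem} we fix the class of feasible sets.
\item In Section~\ref{ssec:formats} we isolate the only property of semidefinite
lifts that we use.
\item In Section~\ref{ssec:criterion} we state and prove the criterion.
\end{itemize}

\subsection{Semidefinite Lifts and Problem Statement}\label{ssec:problem}

We write $|\x|$ for the Euclidean norm. Let $\PP(n,d)$ be the set of polynomials
$p$ in $n$ variables such that
\begin{itemize}
\item $p$ has degree at most $d$ and integer coefficients, whose absolute values
sum to at most $dn$,
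\item $p(\zero)\geqslant 1$, and $\nabla^2p(\x)\preccurlyeq -I$ for all
$\x\in\R^n$.
\end{itemize}
For $p\in\PP(n,d)$ we consider the convex set
$$C_p\coloneqq\{\x\in\R^n\mid p(\x)\geqslant 0\}.$$
It contains $\zero$ in its interior. Since $p(\x)\leqslant dn+dn|\x|-|\x|^2/2$, it
lies in the ball of radius $3dn$. Its boundary is smooth and positively curved.

\begin{definition}[Lifts and approximations]
A \emph{semidefinite lift of size $r$} of a set $S\subseteq\R^n$ is a
representation
$$S=\{P\w+\vq\mid \w\in\R^k,\ A_0+w_1A_1+\dots+w_kA_k\succcurlyeq 0\},$$
where $k\in\N$, $P\in\R^{n\times k}$, $\vq\in\R^n$, and the $A_i$ are real
symmetric $r\times r$ matrices. We call $S$ an \emph{$\varepsilon$-approximation}
of $C_p$ if $C_p\subseteq S\subseteq(1+\varepsilon)C_p$.
\end{definition}

Let $r_{d,\varepsilon}(n)$ be the least $r$ such that for every $p\in\PP(n,d)$,
some $\varepsilon$-approximation of $C_p$ has a semidefinite lift of size at most
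$r$. This number is finite, as one can approximate by polytopes. Our goal is to
bound it from below. Any such bound also applies to exact lifts of $C_p$, and hence
to lifts of the epigraph of the convex polynomial $-p$.

\subsection{Convex Formats}\label{ssec:formats}

\begin{definition}[Convex format]\label{def:format}
A \emph{convex format} assigns to every $n\in\N$ and every bit string $s$ a
non-empty compact convex set $S_n(s)\subseteq\R^n$, such that the following holds.
Given $n$, $s$, a rational vector $\y$ and a rational $\tau>0$, the two numbers
$$\operatorname{dist}(\y,S_n(s))\qquad\text{and}\qquad
\max_{\x\in S_n(s)}\langle\y,\x\rangle$$
can be computed deterministically up to an additive error $\tau$, in time
polynomial in $n$, the input length and $1/\tau$.

For $p\in\PP(n,d)$, we call $s$ an \emph{$\varepsilon$-description} of $C_p$ if
$S_n(s)$ has Hausdorff distance at most $1/(10n)$ from some
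$\varepsilon$-approximation of $C_p$.
\end{definition}

The essential requirement is that the algorithms are correct for \emph{every}
string. Restrictions that can be checked in polynomial time are harmless, since all
other strings can be assigned the set $\{\zero\}$. A promise such as ``$s$ encodes
a concave polynomial'' is not allowed.

Semidefinite lifts fit into this framework, even if their coefficients are
irrational or huge. We prove this in Appendix~\ref{app:rounding}.

\begin{lemma}\label{lem:rounding}
There is a convex format with the following property. Let $S\subseteq\R^n$ have
non-empty interior and a semidefinite lift of size $r$, and lie in the ball of
radius $\rho\geqslant 2$ around $\zero$. Then for every $\tau\in(0,1)$ there is a
string $s$, of length polynomial in $n$, $r$ and $\log(\rho/\tau)$, such that
$S_n(s)$ has Hausdorff distance at most $\tau$ from $S$.
\end{lemma}

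\subsection{Short Descriptions Give Short Proofs}\label{ssec:criterion}

A \emph{formula} is a Boolean formula $\varphi$ in 3-conjunctive normal form, and
$|\varphi|$ is its length. We say that unsatisfiability has \emph{Merlin--Arthur
proofs in time $T$} if there is a randomized algorithm that runs in time
$O(T(|\varphi|))$ on inputs $(\varphi,s)$ and behaves as follows. If $\varphi$ is
unsatisfiable, it accepts some string $s$ with probability at least $2/3$. If
$\varphi$ is satisfiable, it accepts each $s$ with probability at most $1/3$. For
polynomial $T$ this means $\mathsf{coNP}\subseteq\mathsf{MA}$, which implies that
the polynomial hierarchy collapses to its second level \cite{BM88,BHZ87}.

We regard $\{\pm1\}^n$ as a group under entrywise multiplication $\vc\z$, and
identify it with $\mathbb{F}_2^n$.

\begin{definition}[Concave encoding]\label{def:encoding}
A \emph{concave encoding} with parameters $d,\varepsilon$ computes from a formula
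$\varphi$, in polynomial time,
\begin{itemize}
\item a polynomial $p$ in some number $n$ of variables,
\item systems of linear equations over $\mathbb{F}_2$ for a subgroup
$G^+\subseteq\{\pm1\}^n$, and for a set $G^-$ that is empty or a coset of $G^+$,
\item for any given $\vc\in G^+$, a rational affine function $\ell_{\vc}$ on $\R^n$
with $|\nabla\ell_{\vc}|\leqslant n$,
\end{itemize}
such that the following holds:
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item\label{E1} If $\varphi$ is unsatisfiable, then $p\in\PP(n,d)$,
$G^-\subseteq C_p$, and $\ell_{\vc}\leqslant 0$ on $(1+\varepsilon)C_p$ for all
$\vc\in G^+$.
\item\label{E2} If $\varphi$ is satisfiable, then there is $\z\in G^-$ with
$\ell_{\vc}(\vc\z)\geqslant 1$ for all $\vc\in G^+$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:criterion}
Fix a convex format and a concave encoding with parameters $d,\varepsilon$. There
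is a randomized algorithm with input $(\varphi,s)$, running in time polynomial in
$|\varphi|+|s|$, such that:
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is unsatisfiable and $s$ is an $\varepsilon$-description of
$C_p$, it always accepts.
\item If $\varphi$ is satisfiable, it accepts with probability at most $1/4$, for
every $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $G^-$ is empty, then $\varphi$ is unsatisfiable by \ref{E2}, and we accept.
Otherwise we use Gaussian elimination to draw $\y\in G^-$ and $\vc\in G^+$
uniformly and independently. Let $\tau=1/(10n)$. We compute
$\operatorname{dist}(\y,S_n(s))$ and $\max_{S_n(s)}\ell_{\vc}$ up to the error
$\tau$. We say that $\y$ \emph{passes} if the first result is at most $2\tau$, and
that $\vc$ \emph{passes} if the second is at most $1/2$. We accept if both pass.

(i) By \ref{E1}, the true distance is at most $\tau$ and the true maximum is at
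most $n\tau$. Since $n\tau+\tau\leqslant 1/5$, both pass.

(ii) Let $\z$ be as in \ref{E2}, and let $\vc\in G^+$. If the point $\vc\z$
passes, then some point of $S_n(s)$ lies within $3\tau$ of it. The computed maximum
of $\ell_{\vc}$ is then at least $1-3n\tau-\tau\geqslant 3/5$, so $\vc$ does not
pass. The map $\vc\mapsto\vc\z$ is a bijection from $G^+$ to $G^-$. Therefore
$$\Pr[\y\text{ passes}]+\Pr[\vc\text{ passes}]\leqslant 1,$$
and the product of these two probabilities is at most $1/4$.
\end{proof}

\section{Construction of the Polynomials}\label{sec:construction}

We now construct a concave encoding. For a suitable number $m$, a satisfying
assignment will give a point $\z\in G^-$ with only $m$ negative entries. For
unsatisfiable formulas, we need a function that takes the value $1$ on $G^+$ and
$0$ on $G^-$, and whose Hessian is bounded below by a small multiple of $-I/m$.
Adding a multiple of $|\x|^2$ then makes it convex.

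In Section~\ref{ssec:labelcover} we prepare the combinatorial input. In
Section~\ref{ssec:smooth} we build the function from smoothed majority votes. In
Section~\ref{ssec:polynomial} we replace it by a polynomial, and in
Section~\ref{ssec:main} we deduce the main result.

\subsection{Label Cover Instances}\label{ssec:labelcover}

\begin{definition}[Label cover]
A \emph{label cover instance} $\LL$ consists of a bipartite multigraph $(U,V,E)$
that is regular on each side, finite sets $\Sigma$ and $\Gamma$, and a map
$\sigma_e\colon\Sigma\to\Gamma$ for each edge $e$. A \emph{labeling} assigns
$a_u\in\Sigma$ to each $u\in U$ and $b_v\in\Gamma$ to each $v\in V$. It
\emph{satisfies} an edge $e$ between $u$ and $v$ if $\sigma_e(a_u)=b_v$. The
\emph{value} of $\LL$ is the largest fraction of edges satisfied by one labeling.

A \emph{bounded reduction} is a polynomial-time map from formulas to label cover
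instances, such that $\Sigma$, $\Gamma$ and the two degrees do not depend on the
formula, and such that satisfiable formulas are mapped to instances of value $1$.
\end{definition}

We use two known results. The first follows from the PCP theorem
\cite{AS98,ALMSS98}, in the regular form of \cite{Fei98}, and the parallel
repetition theorem \cite{Raz98}. For the second, add loops to a family of
constant-degree expanders and take a power (see for example
\cite[Section 2]{Din07}).

\begin{theorem}\label{thm:known}
\begin{enumerate}[label=(\roman*)]
\item For every $\delta>0$ there is a bounded reduction with $|\Sigma|\geqslant2$
that maps unsatisfiable formulas to instances of value at most $\delta$.
\item For every $\lambda>0$ there is $D\in\N$ such that on any given number of
vertices, one can construct in polynomial time an undirected $D$-regular multigraph
whose normalized adjacency operator has norm at most $\lambda$ on functions of mean
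zero.
\end{enumerate}
\end{theorem}

We need an analytic form of (i). All expectations are uniform, and $\E_{e\sim v}$
is the average over the edges at $v$. In expressions involving an edge $e$, the
letters $u$ and $v$ denote its endpoints. For $\h\in\R^{U\times\Sigma}$ let
$\h_u\in\R^\Sigma$ be the block of $u$, and put
$$\|\h\|^2\coloneqq\E_u|\h_u|^2=|\h|^2/|U|.$$
Given \emph{lists} $L_v\subseteq\Gamma$ for all $v\in V$, we define
$$s_e\coloneqq\sum_{a:\ \sigma_e(a)\in L_v}|h_{u,a}|,\qquad
o_e\coloneqq\sum_{\substack{a\neq a'\\ \sigma_e(a)=\sigma_e(a')\in L_v}}
|h_{u,a}|\,|h_{u,a'}|,$$
where the second sum is over ordered pairs. These will bound first and second
derivatives in the direction $\h$.

\begin{lemma}\label{lem:labelcover}
For all $k\in\N$ and $\eta>0$ there is a bounded reduction with
$|\Sigma|\geqslant 32$ and the following property. If the formula is
unsatisfiable, then for all lists with $|L_v|\leqslant k$ and all $\h$,
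$$\E_e\,o_e\leqslant\eta\|\h\|^2\qquad\text{and}\qquad
\E_v\big(\E_{e\sim v}\,s_e\big)^2\leqslant\eta\|\h\|^2.$$
\end{lemma}

\begin{proof}
In any instance, define also
$q_e\coloneqq\big(\sum_{a:\,\sigma_e(a)\in L_v}h_{u,a}^2\big)^{1/2}$. Put
$\eta_1=\eta/(4k)$. Choose $M$ large, and then $\lambda$ and $\delta$ small, such
that
$$2(M^2k\delta+M^{-2}+\lambda^2)\leqslant\eta_1.$$
Let $\LL_0$ be the instance from Theorem~\ref{thm:known}(i), with sides $U_0,V_0$
and label sets $\Sigma_0,\Gamma_0$. We modify it twice.

\emph{Step 1: Expansion.} Take a multigraph on $U_0$ as in
Theorem~\ref{thm:known}(ii), with normalized adjacency operator $H$. The instance
$\LL_1$ has the same vertices as $\LL_0$, and label sets $\Sigma_1=\Sigma_0^D$ and
$\Gamma_0$. Whenever $u$ is the $j$-th neighbor of $w$, and $e$ joins $u$ to $v$ in
$\LL_0$, we join $w$ to $v$ with the map $(a_1,\dots,a_D)\mapsto\sigma_e(a_j)$.

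Both degrees are multiplied by $D$, and value $1$ is preserved. A labeling of
$\LL_1$ gives a random labeling of $\LL_0$: each $u$ picks one of the $D$ pairs
$(w,j)$ pointing to it and copies the $j$-th entry of the label of $w$. In
expectation, this satisfies the same fraction of edges. So $\LL_1$ has value at most
$\delta$ in the unsatisfiable case. We claim that then
\begin{equation}\label{eq:q}
\E_v\big(\E_{e\sim v}\,q_e\big)^2\leqslant\eta_1\|\h\|^2
\end{equation}
in $\LL_1$, for all $\h$ and all lists of size at most $k$.

We may assume $\|\h\|=1$. Let $\alpha_u=|\h_u|$. Give $u$ the label $a$ with
probability $h_{u,a}^2/\alpha_u^2$ (any label if $\alpha_u=0$), and let $\pi_e$ be
the probability that $\sigma_e(a)\in L_v$. Then $q_e=\alpha_u\sqrt{\pi_e}$. If we
independently give $v$ a uniform label from $L_v$ (any label if $L_v$ is empty),
then $e$ is satisfied with probability at least $\pi_e/k$. Hence
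$\E_e\pi_e\leqslant k\delta$.

Let $\beta_u=\alpha_u$ if $\alpha_u>M$, and $\beta_u=0$ otherwise. Then
$q_e\leqslant M\sqrt{\pi_e}+\beta_u$, as well as $\E_u\beta_u^2\leqslant1$ and
$\E_u\beta_u\leqslant 1/M$. Averaging over the edges of $\LL_1$ at $v$ amounts to
applying $H$ and then averaging over the edges of $\LL_0$ at $v$. So Jensen's
inequality gives
$$\E_v\big(\E_{e\sim v}\,\beta_u\big)^2\leqslant\E_u(H\beta)_u^2
\leqslant(\E_u\beta_u)^2+\lambda^2\,\E_u\beta_u^2\leqslant M^{-2}+\lambda^2.$$
Since also $\E_v(\E_{e\sim v}M\sqrt{\pi_e})^2\leqslant M^2k\delta$, we obtain
\eqref{eq:q}.

\emph{Step 2: Smoothing.} Let $B=|\Sigma_1|$, and choose $T\geqslant5$ with
$B\sqrt{k/T}\leqslant\eta_1$. The final instance $\LL$ has
$$U=U_0^T,\quad\Sigma=\Sigma_1^T,\quad
V=\{1,\dots,T\}\times U_0^{T-1}\times V_0,\quad
\Gamma=\Sigma_1^{T-1}\times\Gamma_0.$$
For a tuple $u$, let $u_{-i}$ be the tuple without its $i$-th entry. For each
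$u\in U$, each $i$, and each edge $e'$ of $\LL_1$ from $u_i$ to some $v'$, we join
$u$ to $(i,u_{-i},v')$ with the map $a\mapsto(a_{-i},\sigma_{e'}(a_i))$. This is
again a bounded reduction.

All fibers of these maps have at most $B$ elements, so $o_e$ has at most $kB^2$
terms. Two distinct labels $a,a'$ satisfy $a_{-i}=a'_{-i}$ for at most one $i$.
Thus they have the same image for at most a fraction $1/T$ of the edges at $u$. By
the Cauchy--Schwarz and Jensen inequalities,
$$\E_{e\sim u}\,o_e\leqslant B\sqrt k\,\Big(\sum_{a\neq a'}
\Pr_{e\sim u}[\sigma_e(a)=\sigma_e(a')]\,h_{u,a}^2h_{u,a'}^2\Big)^{1/2}
\leqslant B\sqrt{k/T}\,|\h_u|^2.$$
So $\E_eo_e\leqslant\eta_1\|\h\|^2$, which implies the first inequality.

Next, \eqref{eq:q} also holds in $\LL$. To see this, fix $i$ and $u_{-i}$. In
$\LL_1$, consider the vector with entries
$h'_{u_i,a_i}=(\sum_{a_{-i}}h_{u,a}^2)^{1/2}$, and let $L'_{v'}$ be the projection
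of $L_{(i,u_{-i},v')}$ to $\Gamma_0$. The resulting numbers $q'_{e'}$ satisfy
$q_e\leqslant q'_{e'}$ for corresponding edges, and $|\h'_{u_i}|=|\h_u|$. Now apply
\eqref{eq:q} in $\LL_1$ and average over $i$ and $u_{-i}$.

Finally, the Cauchy--Schwarz inequality over the elements of $L_v$ gives
$s_e^2\leqslant k(q_e^2+o_e)$. Hence $s_e\leqslant\sqrt k(q_e+\sqrt{o_e})$ and
\[\E_v\big(\E_{e\sim v}\,s_e\big)^2\leqslant
2k\Big(\E_v\big(\E_{e\sim v}\,q_e\big)^2+\E_e\,o_e\Big)
\leqslant4k\eta_1\|\h\|^2=\eta\|\h\|^2.\qedhere\]
\end{proof}

\subsection{A Convex Function from Majority Votes}\label{ssec:smooth}

Fix a smooth function $\theta\colon\R\to[-1,1]$ with
$\theta(s)=\operatorname{sign}(s)$ for $|s|\geqslant1/2$. Let $K\geqslant1$ bound
$|\theta'|$ and $|\theta''|$. From now on, $\LL$ is the instance that
Lemma~\ref{lem:labelcover} assigns to $\varphi$, for
$$k=600\qquad\text{and}\qquad\eta=\frac1{300K^2}.$$
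Let $m=|U|$ and $n=m|\Sigma|$. Our variables are $x_{u,a}$ with $u\in U$ and
$a\in\Sigma$. For $e\in E$ and $b\in\Gamma$ consider the monomial
$$\chi_{e,b}(\x)\coloneqq\prod_{a\in\sigma_e^{-1}(b)}x_{u,a},$$
where empty products are $1$. We think of it as the vote of $u$ on the bit $(v,b)$.

Let $G^+$, respectively $G^-$, be the set of all $\x\in\{\pm1\}^n$ such that
\begin{itemize}
\item for all $v$ and $b$, the value $\chi_{e,b}(\x)$ is the same for all edges $e$
at $v$,
\item for all $u$, the product $\prod_{a\in\Sigma}x_{u,a}$ equals $+1$,
respectively $-1$.
\end{itemize}
These are linear equations over $\mathbb{F}_2$. The set $G^+$ is a group, and $G^-$
is empty or a coset of it.

\begin{definition}\label{def:F}
For $v\in V$ and $b\in\Gamma$ let
$$\mu_{v,b}\coloneqq\E_{e\sim v}\,\chi_{e,b},\qquad
\nu_{v,b}\coloneq\E_{e\sim v}\prod_{a\in\sigma_e^{-1}(b)}
\sin\Big(\frac{\pi x_{u,a}}{2}\Big).$$
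The \emph{decoded parity} and the \emph{noise} at $v$ are
$$\Theta_v\coloneqq\prod_{b\in\Gamma}\theta(\mu_{v,b}),\qquad
N_v\coloneqq\sum_{b\in\Gamma}(1-\nu_{v,b}^2)
+\E_{e\sim v}\sum_{a\in\Sigma}(1-x_{u,a}^2).$$
With $\Phi(s)=\max(s,0)^3$ we define
$$\psi_v\coloneqq\Phi\Big(\Theta_v-\frac{N_v}{300}\Big),\qquad
F(\x)\coloneqq|\x|^2+10m\,\E_v\,\psi_v(\x).$$
\end{definition}

All of these functions are twice continuously differentiable on $\R^n$. The next
lemma holds for every formula.

\begin{lemma}\label{lem:values}
For $\y\in G^-$ we have $F(\y)=n$. For $\vc\in G^+$ we have $F(\vc)=n+10m$ and
$\nabla F(\vc)=2.2\,\vc$.
\end{lemma}

\begin{proof}
At a point of $G^\pm$ we have $\mu_{v,b}=\nu_{v,b}=\chi_{e,b}\in\{\pm1\}$ for each
edge $e$ at $v$. So $N_v=0$ and $\Theta_v=\prod_ax_{u,a}=\pm1$, which gives the
values.

The derivatives of $\theta(s)$ and $\sin(\pi s/2)$ vanish at $s=\pm1$. Hence only
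the second sum in $N_v$ contributes to the gradient of $\psi_v$ at $\vc$, and
$$\langle\nabla\psi_v(\vc),\h\rangle
=\frac{6}{300}\,\E_{e\sim v}\langle\vc_u,\h_u\rangle.$$
The average over $v$ is $\langle\vc,\h\rangle/(50m)$, so
$\nabla F(\vc)=2\vc+\vc/5$.
\end{proof}

The functions $\psi_v$ are far from convex. We now show that for unsatisfiable
formulas, their average has only a little negative curvature. This is the key step
of the construction.

\begin{proposition}\label{prop:convex}
If $\varphi$ is unsatisfiable, then $\nabla^2F(\x)\succcurlyeq\frac32I$ for all
$\x\in[-1,1]^n$.
\end{proposition}

\begin{proof}
Fix $\x\in[-1,1]^n$ and a direction $\h$. We denote derivatives at $\x$ in the
direction $\h$ by dots.

\emph{The noise counts undecided votes.} For $s\in[-1,1]$, the number
$\sin(\pi s/2)$ has the sign of $s$, and its absolute value lies between $|s|$ and
$1$. So it differs from $s$ by at most $1-s^2$. Exchanging one factor at a time, we
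get
$$|\mu_{v,b}-\nu_{v,b}|\leqslant
\E_{e\sim v}\sum_{a\in\sigma_e^{-1}(b)}(1-x_{u,a}^2).$$
Together with $1-\nu_{v,b}^2\geqslant1-|\nu_{v,b}|$, this yields
\begin{equation}\label{eq:count}
N_v\geqslant\sum_{b\in\Gamma}(1-|\mu_{v,b}|)\geqslant0.
\end{equation}
Call $v$ \emph{active} if $N_v<300$. Let $L_v=\{b\mid|\mu_{v,b}|<1/2\}$ for active
$v$, and $L_v=\emptyset$ otherwise. By \eqref{eq:count}, all lists have size at most
$600$.

\emph{The noise has bounded positive curvature.} For any real numbers $y_a$ and
independent uniform signs $\xi_a$,
$$\prod_a\sin(y_a)=\E_\xi\cos\Big(\sum_a\xi_a(y_a-\pi/2)\Big).$$
Differentiating twice shows that
$$|\ddot\nu_{v,b}|\leqslant\frac{\pi^2}{4}\,
\E_{e\sim v}\sum_{a\in\sigma_e^{-1}(b)}h_{u,a}^2.$$
The second derivative of $1-\nu_{v,b}^2$ is
$-2\dot\nu_{v,b}^2-2\nu_{v,b}\ddot\nu_{v,b}\leqslant2|\ddot\nu_{v,b}|$. Therefore
\begin{equation}\label{eq:noise}
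\ddot N_v\leqslant\Big(\frac{\pi^2}{2}-2\Big)\E_{e\sim v}|\h_u|^2
\leqslant3\,\E_{e\sim v}|\h_u|^2.
\end{equation}

\emph{The decoded parity has small curvature on average.} Let $v$ be active. For
$b\notin L_v$, both $\theta'$ and $\theta''$ vanish at $\mu_{v,b}$. Since
$|\theta|\leqslant1$, the product rule gives
\begin{equation}\label{eq:parity}
\begin{split}
|\ddot\Theta_v|&\leqslant K^2\Big(\sum_{b\in L_v}|\dot\mu_{v,b}|\Big)^2
+K\sum_{b\in L_v}|\ddot\mu_{v,b}|\\
&\leqslant K^2\Big(\big(\E_{e\sim v}\,s_e\big)^2+\E_{e\sim v}\,o_e\Big).
\end{split}
\end{equation}
In the second step we used that the $\chi_{e,b}$ are multilinear monomials, and
that $|x_{u,a}|\leqslant1$.

Now consider $g_v=\Theta_v-N_v/300$. It is at most $1$, and at most $0$ if $v$ is
not active. So $0\leqslant\Phi'(g_v)\leqslant3$, and $\Phi'(g_v)=0$ unless $v$ is
active. As $\Phi$ is convex, we have $\ddot\psi_v\geqslant\Phi'(g_v)\,\ddot g_v$.
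Combining \eqref{eq:noise}, \eqref{eq:parity} and Lemma~\ref{lem:labelcover}, we
obtain
$$\E_v\ddot\psi_v\geqslant-\Big(6K^2\eta+\frac{9}{300}\Big)\|\h\|^2
=-\frac{|\h|^2}{20m}.$$
Thus $\ddot F\geqslant2|\h|^2-|\h|^2/2$.
\end{proof}

\subsection{Passing to a Polynomial}\label{ssec:polynomial}

It remains to replace $F$ by a polynomial whose degree does not depend on $n$, and
which is convex outside the cube as well. We treat each $\psi_v$ separately. For a
vector $\x$, let $\hat\x$ be obtained by replacing each entry by the nearest point
of $[-1,1]$.

\begin{lemma}\label{lem:approx}
Let $g\colon\R^j\to\R$ be twice continuously differentiable, let $Q=[-1,1]^j$, and
let $\zeta>0$. There is a polynomial $P$ with rational coefficients such that
\begin{enumerate}[label=(\roman*)]
\item $|P-g|\leqslant\zeta$ and $|\nabla P-\nabla g|\leqslant\zeta$ on $Q$,
\item $\nabla^2P(\x)\succcurlyeq\nabla^2g(\hat\x)-\zeta I$ for all $\x\in\R^j$.
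\end{enumerate}
\end{lemma}

\begin{proof}
By the Weierstrass theorem for $C^2$ functions, there is a rational polynomial
$P_0$ whose value, gradient and Hessian differ from those of $g$ by at most
$\zeta/2$ on $2Q$. Here we use the operator norm for matrices. Choose a rational
$\kappa\in(0,1/2)$ such that $\nabla^2g(\x)$ and $\nabla^2g(\hat\x)$ differ by at
most $\zeta/2$ on $(1+2\kappa)Q$. We take
$$P=P_0+W^2,\qquad
W(\x)=\omega|\x|^2+\sum_{i=1}^j\Big(\frac{x_i}{1+\kappa}\Big)^{2J},$$
where we first choose a small rational $\omega>0$, and then a large integer $J$.
Then $W^2$ and its gradient are at most $\zeta/2$ on $Q$, which gives (i).

We have $\nabla^2(W^2)\succcurlyeq2W\nabla^2W\succcurlyeq4\omega W\cdot I$. In
particular, (ii) holds on $(1+2\kappa)Q$. Outside this cube, the norm of
$\nabla^2P_0(\x)-\nabla^2g(\hat\x)$ is at most $c\,\|\x\|_\infty^{\deg P_0}$, for a
constant $c$ that does not depend on $J$. For large $J$, this is less than
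$4\omega(\|\x\|_\infty/(1+\kappa))^{2J}\leqslant4\omega W(\x)$ whenever
$\|\x\|_\infty\geqslant1+2\kappa$. So (ii) holds everywhere.
\end{proof}

\begin{theorem}\label{thm:encoding}
There are $d\in\N$ and $\varepsilon>0$ for which a concave encoding exists.
\end{theorem}

\begin{proof}
Let $\Delta$ be the degree of the vertices in $V$. For $v\in V$ let
$\x^v\in(\R^\Sigma)^\Delta$ list the blocks $\x_u$ along the edges at $v$, with
repetitions. Then $\psi_v(\x)=\Psi_v(\x^v)$, where the function $\Psi_v$ is
determined by the $\Delta$ maps $\sigma_e$ at $v$. As $\Sigma$, $\Gamma$ and
$\Delta$ are constants, all $\Psi_v$ come from one finite set of functions that does
not depend on $\varphi$. For each function in this set, fix a polynomial as in
Lemma~\ref{lem:approx}, with $\zeta=1/(100\Delta)$. Let $P_v$ be the one for
$\Psi_v$, and put
$$f(\x)\coloneqq|\x|^2+10m\,\E_v\,P_v(\x^v).$$
Each block $\x_u$ occurs $\Delta|V|/m$ times in the vectors $\x^v$. So on
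$[-1,1]^n$ we have
\begin{equation}\label{eq:close}
|f-F|\leqslant0.1\,m\qquad\text{and}\qquad\|\nabla f-\nabla F\|_\infty\leqslant0.1,
\end{equation}
and on all of $\R^n$ we have
\begin{equation}\label{eq:hessian}
\nabla^2f(\x)\succcurlyeq\nabla^2F(\hat\x)-0.1\,I.
\end{equation}
The ratio $m/|V|$ is a constant. Hence there is a positive integer $q$, independent
of $\varphi$, such that $qf$ has integer coefficients. We define
$$p\coloneqq q\,(n+m-f),\qquad\varepsilon\coloneqq\frac1{3|\Sigma|},\qquad
\ell_{\vc}(\x)\coloneqq\frac{\langle\nabla f(\vc),\x-\vc\rangle+8m}{3m}.$$
The degree of $p$ is bounded, and the absolute values of its coefficients sum to
$O(n)$. Choose $d$ so large that they are at most $d$ and $dn$, respectively. All
data, including $G^\pm$, can be computed in polynomial time. By
Lemma~\ref{lem:values} and \eqref{eq:close}, we have
$\|\nabla f(\vc)\|_\infty\leqslant2.3$ for $\vc\in G^+$. In particular
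$|\nabla\ell_{\vc}|\leqslant n$.

\ref{E1} Let $\varphi$ be unsatisfiable. Proposition~\ref{prop:convex} and
\eqref{eq:hessian} give $\nabla^2f\succcurlyeq I$ on $\R^n$. Since
$\psi_v(\zero)\leqslant1$, we have $f(\zero)\leqslant10.1\,m<n$. So
$p(\zero)\geqslant1$ and $p\in\PP(n,d)$.

For $\y\in G^-$ we have $f(\y)\leqslant n+0.1\,m$, and thus $\y\in C_p$. For
$\vc\in G^+$ and $\x\in C_p$, convexity of $f$ implies
$$\langle\nabla f(\vc),\x-\vc\rangle\leqslant f(\x)-f(\vc)
\leqslant(n+m)-(n+9.9\,m)=-8.9\,m.$$
Since $\varepsilon n=m/3$, it follows that
$$\langle\nabla f(\vc),(1+\varepsilon)\x-\vc\rangle
\leqslant-8.9\,m+\varepsilon\langle\nabla f(\vc),\vc\rangle
\leqslant-8.9\,m+2.3\,\varepsilon n\leqslant-8m.$$

\ref{E2} Let $\varphi$ be satisfiable, and take a labeling $(a_u),(b_v)$ that
satisfies all edges. Let $z_{u,a}=-1$ if $a=a_u$, and $z_{u,a}=1$ otherwise. Then
$\chi_{e,b}(\z)=-1$ if and only if $b=b_v$, so $\z\in G^-$. For $\vc\in G^+$, the
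vector $\vc\z-\vc$ has exactly $m$ non-zero entries, each equal to $\pm2$. Hence
$\langle\nabla f(\vc),\vc\z-\vc\rangle\geqslant-4.6\,m$ and
$\ell_{\vc}(\vc\z)\geqslant1$.
\end{proof}

\subsection{The Lower Bounds}\label{ssec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are constants $d\in\N$ and $\varepsilon>0$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $r_{d,\varepsilon}(n)$ is bounded by a polynomial in $n$, then
$\mathsf{coNP}\subseteq\mathsf{MA}$, and the polynomial hierarchy collapses.
\item Assume that for some $\gamma_0>0$, unsatisfiability has no Merlin--Arthur
proofs in time $2^{|\varphi|^{\gamma_0}}$. Then there is $\gamma>0$ such that
$r_{d,\varepsilon}(n)>2^{n^\gamma}$ for infinitely many $n$.
\item Fix any convex format. Then (i) and (ii) also hold if $r_{d,\varepsilon}(n)$
is replaced by the maximum, over $p\in\PP(n,d)$, of the length of a shortest
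$\varepsilon$-description of $C_p$.
\item Fix any convex format. Assume that a randomized polynomial-time algorithm
outputs an $\varepsilon$-description of $C_p$ with probability at least $2/3$, for
all $n$ and all inputs $p\in\PP(n,d)$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the encoding from Theorem~\ref{thm:encoding}. There is a constant $c$ with
$n=O(|\varphi|^c)$.

We start with (iii). If all sets $C_p$ have $\varepsilon$-descriptions of
polynomial length, then Proposition~\ref{prop:criterion} gives Merlin--Arthur
proofs of unsatisfiability in polynomial time. If they have
$\varepsilon$-descriptions of length at most $2^{n^\gamma}$ for all large $n$, it
gives such proofs in time $2^{O(|\varphi|^{c\gamma})}$. (Formulas with bounded $n$
are decided directly, by trying all labelings of $\LL$.) For $\gamma<\gamma_0/c$
this contradicts the assumption in (ii).

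Every $\varepsilon$-approximation of $C_p$ has non-empty interior and lies in the
ball of radius $6dn$. By Lemma~\ref{lem:rounding}, a lift of size $r$ therefore
yields an $\varepsilon$-description of length polynomial in $n$ and $r$. So (i) and
(ii) follow from (iii), after decreasing $\gamma$.

For (iv), run the given algorithm on the polynomial attached to $\varphi$, and stop
it when its time bound is exceeded. Pass its output to the algorithm of
Proposition~\ref{prop:criterion}. This accepts unsatisfiable formulas with
probability at least $2/3$, and satisfiable ones with probability at most $1/4$.
\end{proof}

\begin{remark}
The hard polynomials are numerically harmless. Each variable occurs in a bounded
number of monomials of $f$, with bounded coefficients. So $\nabla f$ can be
evaluated with $O(n)$ operations, and $I\preccurlyeq\nabla^2f\preccurlyeq O(1)\,I$
on $[-1,1]^n$. As $G^-$ lies in this cube, the proof applies equally to the sets
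$C_p\cap[-1,1]^n$.
\end{remark}

\section{Runtime of the Homotopy Method}\label{sec:homotopy}

To complete the comparison, we check that the homotopy method is efficient on the
whole class. Let $p\in\PP(n,d)$, and let $\vb$ be a unit vector. The homotopy of
\cite[Section 3.2]{KN24} is
$$p_t(\x)=(1-t)(1-|\x|^2)+t\,p(\x),\qquad t\in[0,1].$$
Let $\va_t$ be the unique maximizer of $\langle\vb,\x\rangle$ on
$\{p_t\geqslant0\}$, and let $\lambda_t=|\nabla p_t(\va_t)|$. Then
$(\va_t,\lambda_t)$ is the unique zero with $\lambda>0$ of the Lagrange system
$$\mathcal{G}_t(\x,\lambda)\coloneqq\big(\nabla p_t(\x)+\lambda\vb,\ p_t(\x)\big),$$
and $(\va_0,\lambda_0)=(\vb,2)$. We track this path by the usual continuation with
Newton steps, in exact arithmetic.

\begin{proposition}\label{prop:homotopy}
Fix $d\geqslant2$, and let $0<\delta<1/10$. Starting from $(\vb,2)$, one can compute
$\va_1$ up to the error $\delta$ with $n^{O(1)}+O(\log\log(1/\delta))$ Newton steps
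for the systems $\mathcal{G}_t$.
\end{proposition}

\begin{proof}
For all $t$ we have $\nabla^2p_t\preccurlyeq-I$ and $p_t(\zero)\geqslant1$, and as
in Section~\ref{ssec:problem} we get $|\va_t|\leqslant3dn$. On the ball of radius
$3dn+1$, the functions $p_t$ and $\partial_tp_t$, and their derivatives of order at
most three, are bounded in norm by some $L=n^{O(1)}$. Strong concavity gives
$$1\leqslant p_t(\zero)\leqslant\lambda_t|\va_t|-|\va_t|^2/2\leqslant\lambda_t^2/2,$$
so $\lambda_t\geqslant1$.

Let $H=\nabla^2p_t(\va_t)$. The Jacobian of $\mathcal{G}_t$ at $(\va_t,\lambda_t)$
maps $(\h,\alpha)$ to
$$(\y,\beta)=\big(H\h+\alpha\vb,\ -\lambda_t\langle\vb,\h\rangle\big).$$
Eliminating $\h$ gives
$\alpha\langle\vb,H^{-1}\vb\rangle=\langle\vb,H^{-1}\y\rangle+\beta/\lambda_t$.
Hence $|\alpha|\leqslant L(|\y|+|\beta|)$ and $|\h|\leqslant|\y|+|\alpha|$. In
particular, the path is differentiable by the implicit function theorem. So there
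is a number $M=n^{O(1)}$, $M\geqslant1$, that bounds the norm of the inverse
Jacobian on the path, the speed of the path, and the Lipschitz constant of the
Jacobian within distance $1$ of the path.

Consider a point at distance $e\leqslant1/(2M^2)$ from $(\va_t,\lambda_t)$. The
inverse Jacobian there has norm at most $2M$, so a Newton step reduces the distance
to at most $M^2e^2\leqslant e/2$. We increase $t$ in steps of at most $1/(4M^3)$
and perform one Newton step each time. By induction, the error after each step is
at most $1/(4M^2)$. We reach $t=1$ after $\lceil4M^3\rceil$ steps, and from there
the convergence is quadratic.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:outlook}

We have compared two ways to treat a single strongly concave polynomial constraint
of fixed degree. The homotopy method, which uses the polynomial itself, needs
polynomially many steps (Proposition~\ref{prop:homotopy}). For a sufficiently large
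fixed degree and a sufficiently small fixed accuracy, rewriting the constraint as a
semidefinite program, or in any other convex format, has superpolynomial cost in
the worst case, unless the polynomial hierarchy collapses
(Theorem~\ref{thm:main}). Under this assumption, the gap expected in \cite{KN24}
cannot be removed by better lifts.

Several questions remain:
\begin{itemize}
\item What is the smallest possible degree? Concave quadratics have lifts of linear
size, so the first open case is that of quartics.
\item Can the lower bound for semidefinite lifts be proved without a complexity
assumption?
\item Can $1+\varepsilon$ be replaced by an arbitrarily large constant, at the
price of a larger degree?
\item Does a similar bound hold for rigidly convex sets of fixed degree? This would
concern the second class of problems treated in \cite{KN24}, namely hyperbolic
programs.
\end{itemize}

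\appendix

\section{Rounding Semidefinite Lifts}\label{app:rounding}

In this appendix we prove Lemma~\ref{lem:rounding}. Rescaling a lift in order to
round it is an idea of Bri\"et, Dadush and Pokutta \cite{BDP15}. We use a version
based on the analytic center.

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
\emph{The format.} A string encodes rational data $P\in\mathbb{Q}^{n\times k}$,
$\vq\in\mathbb{Q}^n$ and symmetric $r\times r$ matrices $A_1,\dots,A_k$, with all
entries written out. It denotes the set $PZ+\vq$, where
$$Z=\Big\{\w\in\R^k\ \Big|\ |\w|\leqslant r,\ I+\sum_iw_iA_i\succcurlyeq0\Big\}.$$
All other strings denote $\{\zero\}$. The convex body $Z$ contains the ball of
radius $(1+\sum_i\|A_i\|_F)^{-1}$ around $\zero$, where $\|\cdot\|_F$ is the
Frobenius norm. Membership of rational points in $Z$ can be decided in polynomial
time. By \cite[Theorem 4.3.13]{GLS88}, a convex function that can be evaluated
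approximately in polynomial time can be approximately minimized over such a body in
polynomial time. We apply this to $|P\w+\vq-\y|$ and to
$-\langle\y,P\w+\vq\rangle$, and obtain a convex format.

\emph{A compact lift.} Consider all lifts of all sets with the same closure as $S$.
Choose one of minimal size, and among those one with the fewest variables. We may
assume that its size is $r$. Write it as $PY+\vq$, with
$Y=\{\w\mid A(\w)\succcurlyeq0\}$ and $A$ affine.

By minimality, $Y$ has an interior point $\w_0$. If $A(\w_0)\h=\zero$, then the
affine function $\langle\h,A(\w)\h\rangle$ is nonnegative near $\w_0$ and vanishes
at $\w_0$, so it is zero. Then $A(\w)\h=\zero$ on $Y$, and hence for all $\w$. A
common kernel could be removed, so $A(\w_0)\succ0$.

Suppose that $Y$ is unbounded, and let $\w'\neq\zero$ be a recession direction.
Then $B=A(\w')-A(\zero)$ is positive semidefinite, and $P\w'=\zero$ because $S$ is
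bounded. If $B=0$, we can drop a variable. Otherwise let $A'(\w)$ be the
restriction of the quadratic form $A(\w)$ to $\ker B$, and let
$Y'=\{\w\mid A'(\w)\succcurlyeq0\}\supseteq Y$. Since $A'(\w_0)\succ0$, the points
with $A'(\w)\succ0$ are dense in $Y'$. For such a point, a Schur complement shows
that $A(\w)+sB\succ0$ for large $s$, so $P\w\in PY$. Thus $PY'$ and $PY$ have the
same closure, although $A'$ is smaller than $A$. Both cases contradict minimality,
so $Y$ is compact.

\emph{Normalization.} Translate the maximizer of $\det A$ on $Y$ to $\zero$, and
apply a congruence to get $A(\w)=I+\sum_iw_iA_i$. Maximality gives
$\operatorname{tr}A_i=0$. The $A_i$ are linearly independent because $Y$ is
compact. After a linear change of variables, they are orthonormal in the Frobenius
inner product. In particular $k\leqslant r^2$.

Now $Y$ contains the unit ball. So $|\vq|$ and the operator norm of $P$ are at most
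$\rho$. Moreover, every $\w\in Y$ satisfies
$$|\w|\leqslant\|A(\w)\|_F\leqslant\operatorname{tr}A(\w)=r.$$

\emph{Rounding.} For $0<\zeta<1$, choose rational symmetric matrices
$\widetilde A_i$ with $\sum_i\|A_i-\widetilde A_i\|_F\leqslant\zeta/r$, and let $Z$
be the body that they define in our format. For $|\w|\leqslant r$, the two matrix
pencils differ by at most $\zeta$ in norm. Hence $Y\subseteq(1+\zeta)Z$ and
$Z\subseteq(1+\zeta)Y$, so $Y$ and $Z$ have Hausdorff distance at most $\zeta r$.
We take $\zeta=\tau/(2\rho r)$, and round $P$ and $\vq$ so that $P\w+\vq$ changes by
at most $\tau/2$ for $|\w|\leqslant r$. The resulting set has Hausdorff distance at
most $\tau$ from $S$, and $O(\log(nr\rho/\tau))$ bits suffice for each entry.
\end{proof}

\end{document}
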